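# THE TRUE ERROR MECHANISM IS NOT ENOUGH: A ONE-THIRD LAW FOR CONTRASTIVE AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contrastive auditor looks for errors by learning to tell a data pool from a corrupted copy of it. We ask what happens when the corruption is exactly the mechanism that produced the real errors. The mechanism then also acts on items that are already wrong, and the audit need not be optimal. We prove that at error prevalence $\pi<1/2$ it keeps at least the share $(1-3\pi)/(1-\pi)$ of the optimal AUC advantage over chance. This constant is sharp. Below prevalence one third, no item-by-item corruption has a better general guarantee. Above one third, there is a bit-flip mechanism for which every such corruption does no better than chance on some pool. A signed combination of several contrastive classifiers passes this barrier and approaches the optimal audit up to the identification limit of one half. The guarantee rests on an optimal transfer inequality for AUC regret, which also shows that the logarithm of twice the maximal AUC is a metric on probability laws.

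## 1 INTRODUCTION

Errors in knowledge graphs and generated text are often found by corrupting the available items, training a classifier to recognize the corrupted ones, and inspecting the original items that it scores highest. Diakoloukas et al. (2026) show that the difficulty of this classification task cannot certify the resulting audit. They also show that fidelity can: if the corrupted items have the same law as the real errors, the population-optimal classifier ranks the pool optimally.

A practitioner, however, usually chooses an edit, such as replacing an entity or altering a digit, and applies it to the pool. We ask how good the audit is when this edit is exactly the one that created the real errors. We call this choice *replay*.

**Significance of replay.** Replay idealizes the matched condition of a benchmark that uses one generator both to inject errors and to produce training negatives, as CAGED does (Zhang et al., 2022). It is the best case of domain knowledge, yet it does not give fidelity. Real errors are correct items edited once, whereas a fraction $\pi$ of the replayed items have been edited twice. We determine the worst-case cost of this difference and show that no other edit avoids it.

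**Contributions.**

- **Replay obeys a one-third law (§3.3).** It keeps the share $(1-3\pi)/(1-\pi)$ of the optimal advantage, for every mechanism and every law of correct items. The positive part of this constant is the minimax value over all corruption kernels, even those tailored to the mechanism and the prevalence (Theorem 1).
- **The maximal AUC is the exact price of infidelity (§3.4).** Training against the wrong law multiplies one plus the AUC shortfall by at most twice the maximal AUC between the two laws. The factor is optimal for every pair of laws, and its logarithm is a metric (Theorem 2).
- **Under replay, training difficulty certifies the audit (§3.5).** At 5% prevalence, the advantage on real errors is at least 99.1% of the advantage on the training task (Proposition 1).
- **Signed replay passes the barrier (§4).** Combining $m$ classifiers loses a share of at most $4(\pi/(1-\pi))^m$ (Theorem 3).

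## 2 RELATED WORK

**Contrastive audits.** The closest work is Diakoloukas et al. (2026), whose setting and notation we adopt. Their Theorem 2 bounds audit regret by a pool-dependent discrepancy, at most the total variation, between the corruption and error laws. Applied to replay, its total-variation form gives the share $(1-5\pi)/(1-\pi)$, which is positive only below prevalence one fifth. Their Result 9 varies prevalence with the corruption law held fixed, whereas under replay that law moves with the pool. Their impossibility results concern an auditor that does not know the error process. Ours holds when the mechanism and the prevalence are both known.

**The maximal AUC as a distance.** We use the optimality of likelihood-ratio ranking and the pairwise formula for its regret (Clémençon et al., 2008), and the expression of the maximal AUC as a total variation between product laws (Chen et al., 2021). Chen & Lei (2026) use the maximal AUC minus one half as a measure of separation. They remark that it may violate the triangle inequality and satisfies one up to constants. Theorem 2 gives an exact multiplicative form, which we have not found in the literature.

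**Known noise and electrical networks.** Inverting a known corruption kernel is a standard device (van Rooyen & Williamson, 2015), as is adding more noise in order to extrapolate to none (Cook & Stefanski, 1994). Theorem 3 applies these ideas to audit rankings. Our impossibility proof uses a directed form of Foster's theorem on effective resistances (Foster, 1949; see Tetali, 1994, for non-reversible chains). We prove the form we need and claim no novelty for it.

## 3 WHAT THE TRUE MECHANISM GUARANTEES

### 3.1 MECHANISMS, CORRUPTIONS AND EFFICIENCY

**The pool.** Correct items have law $C$ on a measurable space. The *error mechanism* is a Markov kernel $K$, so the errors and the pool have laws

$$E=CK,\qquad P=(1-\pi)C+\pi E,\qquad 0<\pi<1.$$

This places no restriction on the pair $(C,E)$, since $K$ may ignore its input. Throughout, $r=\pi/(1-\pi)$.

**The auditor.** A *corruption kernel* $M$ is applied to pool items and produces the law $Q=PM$. The population-optimal classifier ranks by $s_M=dQ/dP$ (Gutmann & Hyvärinen, 2010), with value $+\infty$ where $Q$ is singular to $P$. Replay is the choice $M=K$, for which $Q=(1-\pi)E+\pi EK$.

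**Performance.** For independent $X\sim F$ and $X'\sim G$, let

$$A(s,F,G)=\Pr(s(X)>s(X'))+\tfrac12\Pr(s(X)=s(X')).$$

Define the maximal advantage and the shortfall of a score by

$$\Lambda(F,G)=\sup_sA(s,F,G)-\tfrac12,\qquad \epsilon(s,F,G)=\tfrac12+\Lambda(F,G)-A(s,F,G).$$

The audit has $\mathrm{AUC}(s)=A(s,E,C)$, optimal advantage $\Lambda^*=\Lambda(E,C)$ and regret $\mathcal R(s)=\epsilon(s,E,C)$. When $E\ne C$, its *efficiency* is

$$\mathrm{eff}(s)=\frac{\mathrm{AUC}(s)-\frac12}{\Lambda^*}\in[-1,1].$$

The values $1$, $0$ and $-1$ mean an optimal, a chance-level and a reversed audit.

### 3.2 A SIX-ITEM EXAMPLE

Let the mechanism make an off-by-one error, $i\mapsto i+1 \pmod 5$, and leave a sixth item $o$ unchanged. Take $\pi=0.45$. Masses are in percent.

| Item | 0 | 1 | 2 | 3 | 4 | $o$ |
|---|---|---|---|---|---|---|
| $C$ | 5 | 0 | 4 | 1 | 3 | 87 |
| $E=CK$ | 3 | 5 | 0 | 4 | 1 | 87 |
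| $P$ | 4.10 | 2.25 | 2.20 | 2.35 | 2.10 | 87 |
| $Q=PK$ | 2.10 | 4.10 | 2.25 | 2.20 | 2.35 | 87 |
| $s_K$ | 0.51 | 1.82 | 1.02 | 0.94 | 1.12 | 1 |

Item 2 is never an error, but it receives the twice-edited mass from item 1. It therefore outranks item 3, which is usually an error. The optimal AUC is $0.576$ and replay attains $0.493$. The true mechanism, unlimited data and a perfect fit give an audit worse than guessing.

### 3.3 THE ONE-THIRD LAW

**Theorem 1** (one-third law)**.** *Let $0<\pi<\frac12$ and*

$$\kappa(\pi)=1-2r=\frac{1-3\pi}{1-\pi}.$$

*(a) For every $C$ and $K$,*

$$\mathrm{AUC}(s_K)-\tfrac12\ \ge\ \kappa(\pi)\,\Lambda^*. \tag{1}$$

*(b) Let the mechanism $K_d$ flip one uniformly chosen bit of an item in $\{0,1\}^d$. There are numbers $\eta_d=O(d^{-1/2})$, depending only on $d$ and $\pi$, such that for every corruption kernel $M$ there is a law $C$ with $E\neq C$ and*

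$$\mathrm{eff}(s_M)\le\max\{0,\ \kappa(\pi)+\eta_d\}. \tag{2}$$

*For $M=K_d$, the right side can be replaced by $\kappa(\pi)+\eta_d$.*

Below prevalence one third, replay therefore beats chance whenever any score does. Above one third and for large $d$, no corruption has this property for $K_d$. Since the identity kernel has efficiency zero, the two parts give

$$\inf_K\ \sup_M\ \inf_{C:\,CK\ne C}\ \mathrm{eff}(s_M)=\max\Big\{0,\frac{1-3\pi}{1-\pi}\Big\}.$$

*Proof idea.* Under replay, $(E,Q)$ is the image of $(C,P)$ under $K$, so $\Lambda(E,Q)\le\Lambda(C,P)=\pi\Lambda^*$. Theorem 2 converts this into (1). For (b), we perturb the uniform pool so that the score of $M$ changes at only two items. A further small perturbation ranks all other items in reverse. Foster's theorem supplies two items that carry at most about a fraction $1-r$ of the available advantage, which leaves efficiency about $(1-r)-r$ at best (Appendices A.3 and A.4).

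**Scope of the result.** Part (b) is proved for the score $PM/P$ of any nonnegative matrix $M$. It thus covers repeated edits, mixtures of edits, fixed importance weights and fixed rejection rules. The matrix may depend on $K$ and $\pi$, but it may not be refitted to the pool.

### 3.4 THE EXACT PRICE OF INFIDELITY

**Theorem 2** (optimal regret transfer)**.** *For any three probability laws $E,Q,P$ and any score $s$,*

$$1+\epsilon(s,E,P)\le\big(1+2\Lambda(E,Q)\big)\big(1+\epsilon(s,Q,P)\big). \tag{3}$$

*For every pair $(E,Q)$, no smaller factor is valid for all $P$ and $s$. Moreover,*

$$1+2\Lambda(E,P)\le\big(1+2\Lambda(E,Q)\big)\big(1+2\Lambda(Q,P)\big), \tag{4}$$

*and $\log(1+2\Lambda)$ is a metric on probability laws.*

*Proof idea.* Slice the pool along the level sets of $dP/dQ$. The shortfall against $Q$ is additive over the slices, and the shortfall against $E$ is subadditive. It remains to treat a single slice, where the claim is an inequality for a Gini mean difference (Appendix A.2).

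For an optimally fitted auditor, (3) gives $\mathcal R\le2\Lambda(E,Q)/(1-\pi)$. Since $\frac12\mathrm{TV}\le\Lambda\le\mathrm{TV}$, this improves the total-variation bound by a factor of up to two. That factor moves the threshold from one fifth to one third.

The product term in (4) cannot be reduced. Take $Q=(x,1-2x,x)$, and let $E$ and $P$ be $Q$ conditioned on its first two and its last two items. Then $2\Lambda(E,Q)=2\Lambda(Q,P)=x$, while $2\Lambda(E,P)=2x+x^2+O(x^4)$. In particular, $\Lambda$ itself is not a metric.

The theorem also covers an inexact mechanism and an inexact fit.

**Corollary 1** (three sources of regret)**.** *For every corruption kernel $M$ and every score $s$,*

$$1+(1-\pi)\mathcal R(s)\le\underbrace{\big(1+2\Lambda(CK,CM)\big)}_{\text{wrong mechanism}}\ \underbrace{\big(1+2\pi\Lambda^*\big)}_{\text{errors in the pool}}\ \underbrace{\big(1+\epsilon(s,PM,P)\big)}_{\text{imperfect fit}}. \tag{5}$$

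### 3.5 WHEN TRAINING DIFFICULTY CERTIFIES THE AUDIT

The right side of (1) involves the unobserved $\Lambda^*$. It can be replaced by the optimal advantage on the training task, which involves no error labels.

**Proposition 1** (label-free certificate)**.** *Under replay with $\pi\le\frac13$,*

$$\mathrm{AUC}(s_K)-\tfrac12\ \ge\ \max\Big\{1-2r,\ 1-\frac{r^2(3+r)}{1-r}\Big\}\,\Lambda(Q,P).$$

The training task thus overstates the real advantage by a relative amount of at most order $\pi^2$, although the audit can lose a share of order $\pi$. The first-order term is controlled by concavity of the optimal ROC curve (Appendix A.5).

## 4 SIGNED REPLAY PASSES THE BARRIER

The failure above one third is not caused by missing information. Let $\rho_j$ be the density, relative to $P$, of the absolutely continuous part of $PK^j$. Thus $\rho_0=1$, and $\rho_j$ is the odds of an optimal balanced classifier that separates the $j$-times-corrupted pool from the pool. For an estimate $\hat r\in[0,1)$ of $r$, put

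$$s^{(m)}=\sum_{j=0}^{m-1}(-\hat r)^j(\rho_{j+1}-\rho_j).$$

**Theorem 3** (signed replay)**.** *For every $C$ and $K$ with $E\ne C$, and every $m\ge1$,*

$$\mathrm{eff}(s^{(m)})\ge1-4\Big(\hat r^{\,m}+\frac{|r-\hat r|}{1-\hat r}\Big).$$

*With known $\pi<\frac12$, the efficiency therefore tends to one uniformly in $C$ and $K$. For each $\pi\ge\frac12$, there are two instances with the same $(P,K,\pi)$ and $E\ne C$ such that no score beats chance on both.*

For $m=2$ and $\hat r=r$, the auditor ranks by $\rho_1-\pi\rho_2$. Its guarantee $1-4r^2$ exceeds the minimax value for a single corruption at every $\pi<\frac13$. At 5% prevalence the two guarantees are about $0.989$ and $0.895$. The negative coefficient is essential, since every nonnegative combination of the $\rho_j$ falls under Theorem 1(b).

## 5 DISCUSSION AND LIMITATIONS

**Implications for benchmarks.** A detector trained with the generator that injected the errors is not an oracle, even with a perfect fit. When errors are rare it is close to one, and (1) gives the exact worst-case gap.

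**Limitations.** All results concern population AUC, and we report no experiments. The laws $C$ constructed for Theorem 1(b) are nearly uniform, so that result concerns the share and sign of the advantage and not its absolute size. It does not cover corruptions that depend on the pool, such as swaps within a batch. The constants in Proposition 1 and Theorem 3 are not claimed to be sharp, and signed replay needs calibrated classifiers.

**Conclusion.** Knowing the error mechanism and the prevalence determines the optimal audit at every prevalence below one half. A single fixed corruption can guarantee an advantage only up to one third, and replay attains the best guarantee possible.

## A COMPLETE PROOFS

### A.1 PAIRWISE IDENTITIES

For laws $F,G$ with densities $f,g$ relative to a common measure, put

$$D_{F,G}(x,y)=f(x)g(y)-f(y)g(x),\qquad h_s(x,y)=\mathbf 1[s(x)>s(y)]+\tfrac12\mathbf 1[s(x)=s(y)].$$

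Exchanging $x$ and $y$ gives

$$A(s,F,G)-\tfrac12=\tfrac14\iint D_{F,G}(x,y)\,\big(h_s(x,y)-h_s(y,x)\big). \tag{6}$$

The likelihood ratio makes the integrand equal to $|D_{F,G}|$. Hence

$$2\Lambda(F,G)=\iint (D_{F,G})_+,\qquad \epsilon(s,F,G)=\iint D_{F,G}(x,y)_+\,h_s(y,x). \tag{7}$$

We use four consequences, writing $\Delta=E-C$.

**(F1)** We have $2\Lambda(F,G)=\mathrm{TV}(F\otimes G,G\otimes F)$. Thus $\Lambda$ is symmetric, and $\Lambda(FM,GM)\le\Lambda(F,G)$ for every Markov kernel $M$.

**(F2)** We have $\frac12\mathrm{TV}\le\Lambda\le\mathrm{TV}$. Indicator scores give the first inequality, and $A(s,F,G)-A(s,G,G)\le\mathrm{TV}(F,G)$ gives the second.

**(F3)** By bilinearity, $D_{E,P}=(1-\pi)D_{E,C}$ and $D_{P,C}=\pi D_{E,C}$. Therefore $\epsilon(s,E,P)=(1-\pi)\mathcal R(s)$ and $\Lambda(C,P)=\pi\Lambda^*$. Also $D_{E,C}=D_{E,P}-D_{C,P}$, so

$$\mathrm{AUC}(s)-\tfrac12=\int U_s\,d\Delta,\qquad U_s(x)=\int h_s(x,y)\,dP(y)\in[0,1].$$

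**(F4)** With $B=(1-\pi)I+\pi K$, we have $P=CB$ and $PK=EB$. Hence $PK-P=(1-\pi)\Delta(I+rK)$.

### A.2 PROOF OF THEOREM 2

**Lemma 1.** *Let $e\ge0$ have mean one under a probability law $Q$, and take all integrals with respect to $Q$. For a set $W$ with $b=Q(W)>0$, put*

$$\gamma=\iint(e(x)-e(y))_+,\qquad a=\frac1b\iint_{W\times W}(e(x)-e(y))_+.$$

*Then $a+\int_{W^c}(e-1-a)_+\le\gamma$. In particular, $a\le\gamma$.*

*Proof.* Splitting the pairs according to membership in $W$ gives $\gamma=ba+\int_{W^c}\Phi$, where

$$\Phi(x)=\int_W|e(x)-e(y)|\,dQ(y)+\int_{W^c}(e(x)-e(y))_+\,dQ(y).$$

Both integrands are at least $e(x)-e(y)$, so $\Phi(x)\ge e(x)-1$. The triangle inequality through $e(x)$ gives

$$2ba=\iint_{W\times W}|e(y)-e(y')|\le2b\int_W|e(x)-e(y)|\,dQ(y),$$

so $\Phi(x)\ge a$ as well. Hence $\Phi\ge a+(e-1-a)_+$, and

$$\gamma\ge ba+(1-b)a+\int_{W^c}(e-1-a)_+. \qquad\square$$

**The two inequalities.** Fix a measurable weight $\omega(x,y)\in[0,1]$ and let $\gamma=2\Lambda(E,Q)$. We prove

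$$\iint(D_{E,P})_+\,\omega\ \le\ \gamma+(1+\gamma)\iint(D_{Q,P})_+\,\omega. \tag{8}$$

By (7), the choice $\omega(x,y)=h_s(y,x)$ gives (3), and $\omega=1$ gives (4).

Both sides of (8) are continuous in $Q$ for total variation. Replacing $Q$ by $(1-t)Q+t(E+P)/2$ and letting $t\downarrow0$, we may assume $E,P\ll Q$. Take $Q$ as the reference measure, with densities $e$ and $p$, so that $\gamma$ is as in Lemma 1. For integrable $v\ge0$, define

$$J_E(v)=\iint\big(e(x)v(y)-e(y)v(x)\big)_+\,\omega,\qquad J_Q(v)=\iint\big(v(y)-v(x)\big)_+\,\omega.$$

First let $v=\mathbf 1_W$ with $b=Q(W)>0$, and put $k(x)=\int_W\omega(x,y)\,dQ(y)\in[0,b]$. Pairs with $y\notin W$ contribute to neither functional. With $a$ as in Lemma 1,

$$J_Q(\mathbf 1_W)=\int_{W^c}k,\qquad J_E(\mathbf 1_W)\le ba+\int_{W^c}e\,k.$$

Therefore

$$J_E(\mathbf 1_W)-(1+a)J_Q(\mathbf 1_W)\le ba+b\int_{W^c}(e-1-a)_+\le b\gamma.$$

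Since $a\le\gamma$, we obtain

$$J_E(\mathbf 1_W)\le\gamma\,Q(W)+(1+\gamma)J_Q(\mathbf 1_W). \tag{9}$$

This also holds when $Q(W)=0$.

Now write $p=\int_0^\infty\mathbf 1_{W_t}\,dt$ with $W_t=\{p>t\}$. Subadditivity of the positive part gives $J_E(p)\le\int J_E(\mathbf 1_{W_t})\,dt$. Because the sets are nested, $J_Q(p)=\int J_Q(\mathbf 1_{W_t})\,dt$. Finally, $\int Q(W_t)\,dt=1$. Integrating (9) proves (8).

**Optimality and the metric.** Given $E$ and $Q$, take $P=(1-t)Q+tE$ with $0<t<1$, and $s=dQ/dP$. Then $D_{Q,P}=-tD_{E,Q}$ and $D_{E,P}=(1-t)D_{E,Q}$. The score is optimal for $(Q,P)$, so it reverses every pair that matters for $(E,P)$:

$$\epsilon(s,Q,P)=0,\qquad\epsilon(s,E,P)=2(1-t)\Lambda(E,Q).$$

Letting $t\downarrow0$ shows that the factor is optimal. The metric axioms follow from (4), (F1) and (F2). $\square$

### A.3 PROOFS OF COROLLARY 1 AND THEOREM 1(a)

Apply (3) to pass from $E$ to $CM$, and again to pass from $CM$ to $PM$. By (F1) and (F3), $\Lambda(CM,PM)\le\pi\Lambda^*$ and $\epsilon(s,E,P)=(1-\pi)\mathcal R(s)$. This proves (5).

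For $M=K$ and $s=s_K$, the first and third factors equal one. Hence $\mathcal R(s_K)\le2r\Lambda^*$, which is (1). $\square$

### A.4 PROOF OF THEOREM 1(b)

Vectors are row vectors indexed by $V=\{0,1\}^d$, and $N=2^d$. Let $u$ be the uniform law, $\delta_x$ a point mass, and $Z$ the space of vectors with sum zero. Write $\mathrm{osc}(v)=\max v-\min v$.

**Lemma 2** (a perturbation visible at two items)**.** *Let $M\ge0$ have all column sums equal to one, and put $L=I-M$. Let $\|\cdot\|$ be a seminorm that vanishes on constant vectors and satisfies $\|\delta_x\|\ge\sigma>0$ for every $x$. Then there are a nonzero $v\in Z$, items $x\ne y$ and numbers $a,b\ge0$ such that*

$$vL=a\delta_x-b\delta_y,\qquad\mathrm{osc}(v)\le\frac2\sigma\|v\|.$$

*Proof.* Suppose first that all entries of $M$ are positive. By the Perron–Frobenius theorem, there are $m_x>0$ with $\sum_yM(x,y)m_y=m_x$. The matrix $w(x,y)=M(x,y)m_y$ has both row sums and column sums $m$. Thus

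$$\tilde L=L\,\mathrm{diag}(m)=\mathrm{diag}(m)-w$$

has zero row and column sums. Its symmetric part is

$$S=\tfrac12\sum_{x\ne y}w(x,y)(\delta_x-\delta_y)^\top(\delta_x-\delta_y),$$

which is positive definite on $Z$. So $\tilde L$ is invertible on $Z$, where we take all inverses and traces below. For $x\ne y$, set

$$v^{xy}=(\delta_x-\delta_y)\tilde L^{-1},\qquad\text{so that}\qquad v^{xy}L=\delta_x/m_x-\delta_y/m_y.$$

For any vector $v$, the entry $(vL)_z$ is $v_z$ minus an average of $v$ with positive weights. If $v$ is not constant, this entry is positive at a maximum and negative at a minimum. Hence $v^{xy}$ has its maximum at $x$ and its minimum at $y$, and

$$\mathrm{osc}(v^{xy})=(\delta_x-\delta_y)\tilde L^{-1}(\delta_x-\delta_y)^\top.$$

Summing gives the Foster inequality

$$\sum_{x\ne y}w(x,y)\,\mathrm{osc}(v^{xy})=2\,\mathrm{tr}(\tilde L^{-1}S)\le2(N-1). \tag{10}$$

Indeed, $\tilde L^{-1}S$ is similar to $(I+Y)^{-1}$, where $Y=S^{-1/2}(\tilde L-S)S^{-1/2}$ is antisymmetric. Its $N-1$ eigenvalues have the form $1/(1+it)$ with $t$ real, and so have real part at most one.

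On the other hand, $(\delta_x-u)\tilde L=\sum_{y\ne x}w(x,y)(\delta_x-\delta_y)$, so $\delta_x-u=\sum_{y\ne x}w(x,y)v^{xy}$. Taking seminorms and summing over $x$ gives

$$\sum_{x\ne y}w(x,y)\,\|v^{xy}\|\ge N\sigma. \tag{11}$$

By (10) and (11), some pair satisfies $\mathrm{osc}(v^{xy})\le(2/\sigma)\|v^{xy}\|$.

For general $M$, apply this to positive matrices with unit column sums that converge to $M$, and rescale each vector to have oscillation one. Along a subsequence the pair $(x,y)$ is constant and the vectors converge in $Z$. The limit has the required properties. $\square$

Now let $K=K_d$. Its eigenvectors are the Walsh characters $\chi_H$ for $H\subseteq\{1,\dots,d\}$, with eigenvalues $1-2|H|/d$. Since $r<1$, the matrix $B=(1-\pi)(I+rK)$ is invertible. The matrix

$$T=(I+rK)^{-1}(I-K)$$

annihilates constants and is invertible on $Z$. Define the Gini seminorm

$$\|f\|_{\mathrm g}=\frac1{2N}\sum_{z,z'}|f_z-f_{z'}|.$$

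Always $\|f\|_{\mathrm g}\le\|f\|_1$. For $f\in Z$, Jensen's inequality gives $\|f\|_1\le2\|f\|_{\mathrm g}$. If $f$ is supported on a set $W$, then $\|f\|_{\mathrm g}\ge(1-|W|/N)\|f\|_1$.

**Lemma 3** (two estimates on the cube)**.** *(i) The number $\sigma_d=\|\delta_xT\|_{\mathrm g}>0$ does not depend on $x$ and tends to $2/(1-r)$ exponentially fast in $d$. (ii) If $v\in Z$ and $f=vT$, then*

$$\mathrm{osc}(f)\le\mathrm{osc}(v)+8\sqrt{6/d}\,\|f\|_{\mathrm g}.$$

*Proof.* (i) Independence of $x$ follows from symmetry. Positivity holds because $\delta_xT=(\delta_x-u)T$ is a nonzero element of $Z$. Expand

$$\delta_xT=\delta_x+(1+r)\sum_{j\ge1}(-1)^jr^{j-1}\delta_xK^j.$$

The law $\delta_xK^j$ is supported on items whose distance from $x$ has the parity of $j$. No terms cancel, and

$$\|\delta_xT\|_1=1+\frac{1+r}{1-r}=\frac2{1-r}.$$

The terms with $j>\lfloor d/4\rfloor$ have total $\ell_1$ norm $\zeta=(1+r)r^{\lfloor d/4\rfloor}/(1-r)$. The others are supported within distance $d/4$ of $x$. By Hoeffding's inequality, that ball contains at most a fraction $e^{-d/8}$ of $V$. Thus

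$$(1-e^{-d/8})\Big(\frac2{1-r}-\zeta\Big)-\zeta\ \le\ \sigma_d\ \le\ \frac2{1-r}.$$

(ii) Inverting $T$ on $Z$ gives $v=f+(1+r)f\Gamma$, where $\Gamma$ acts on $Z$ as $K(I-K)^{-1}$:

$$\Gamma(z,z')=\frac1N\sum_{H\ne\emptyset}\frac{d-2|H|}{2|H|}\chi_H(z)\chi_H(z').$$

Let $J\sim\mathrm{Bin}(d,\frac12)$. Then $\mathbb E(d-2J)^2=d$, and

$$\mathbb E[J^{-2};J\ge1]\le6\,\mathbb E\frac1{(J+1)(J+2)}\le\frac{24}{(d+1)(d+2)}.$$

By Cauchy–Schwarz,

$$|\Gamma(z,z')|\le\mathbb E\Big[\frac{|d-2J|}{2J};J\ge1\Big]\le\sqrt{6/d}.$$

Hence $\|v-f\|_\infty\le2\sqrt{6/d}\,\|f\|_1\le4\sqrt{6/d}\,\|f\|_{\mathrm g}$, which proves (ii). $\square$

**Proof of the theorem.** Put

$$\eta_d=4/\sigma_d-2(1-r)+16\sqrt{6/d},$$

which is $O(d^{-1/2})$ by Lemma 3(i). Let $M$ be any nonnegative matrix, with score $s_M=PM/P$.

For nonzero $v\in Z$ and small $\theta>0$, the vector $C=u-\theta vB^{-1}$ is a strictly positive probability law. It gives

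$$P=u-\theta v,\qquad\Delta=\frac{\theta}{1-\pi}\,vT\ne0. \tag{12}$$

If $M=0$, the score is constant and any such law has efficiency zero. Otherwise there are three cases.

*Case 1: the column sums of $M$ are not all equal.* As $\theta\downarrow0$, the score $s_M(z)$ tends to the sum of column $z$. Choose a column $x$ with a larger sum than a column $y$, and choose $v$ with $vT=\delta_y-\delta_x$. For small $\theta$ we have $s_M(x)>s_M(y)$, so (F3) gives $\mathrm{eff}(s_M)\le0$.

In the remaining cases, rescale $M$ to have unit column sums, which does not change the ranking. With $L=I-M$ we have $uL=0$, so the pool in (12) has score

$$s_M=1+\theta\,\frac{vL}{P}. \tag{13}$$

*Case 2: $vL=0$ for some nonzero $v\in Z$.* For this $v$ the score is constant, and $\mathrm{eff}(s_M)=0$.

*Case 3: $v\mapsto vL$ is injective on $Z$.* This case includes $M=K_d$. The image has dimension $N-1$. It contains no nonzero constant vector, since $vL$ is nonnegative at a maximum of $v$ and nonpositive at a minimum. Every vector is therefore an element of the image plus a constant. In particular, every strict ordering of $V$ is induced by $v'L$ for some $v'\in Z$.

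Apply Lemma 2 with $\|v\|=\|vT\|_{\mathrm g}$ and $\sigma=\sigma_d$ to obtain $v,x,y$, and set $f=vT\neq0$. Let $\succ$ be a strict order with $x$ highest and $y$ lowest, in which all other items satisfy $f_z\le f_{z'}$ whenever $z\succ z'$. Choose $v'\in Z$ such that $v'L$ induces $\succ$. Since $vL=a\delta_x-b\delta_y$ with $a,b\ge0$, the vector $(v+\tau v')L$ induces $\succ$ for every $\tau>0$.

Use $v+\tau v'$ in (12). By (13), $s_M$ induces $\succ$ for all sufficiently small $\theta$. Also $D_{E,C}(z,z')=\Delta_zC_{z'}-\Delta_{z'}C_z$ and $C\to u$. Letting $\theta\downarrow0$ and then $\tau\downarrow0$ in (6) and (7), the efficiency tends to

$$\frac{\sum_{z\succ z'}(f_z-f_{z'})}{\sum_{z\succ z'}|f_z-f_{z'}|}=\frac{2\sum_{z\succ z'}(f_z-f_{z'})_+}{N\|f\|_{\mathrm g}}-1.$$

Only pairs containing $x$ or $y$ contribute to the last sum. For each other item $z$,

$$(f_x-f_z)_++(f_z-f_y)_+\le\mathrm{osc}(f),$$

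because the left side equals $f_x-f_y$ when both terms are positive. Including the pair $(x,y)$, the sum is at most $(N-1)\,\mathrm{osc}(f)$. By Lemmas 2 and 3(ii), the limit is therefore strictly less than

$$\frac{2\,\mathrm{osc}(f)}{\|f\|_{\mathrm g}}-1\le\frac4{\sigma_d}+16\sqrt{6/d}-1=\kappa(\pi)+\eta_d.$$

Some positive $\tau$ and $\theta$ thus give $\mathrm{eff}(s_M)\le\kappa(\pi)+\eta_d$. $\square$

### A.5 PROOF OF PROPOSITION 1

Write $\lambda=\Lambda(Q,P)$ and $s=s_K$. By (F4) and (F1), $\lambda\le\Lambda^*$. Since $\kappa(\pi)\ge0$, the first bound follows from (1).

For the second, (F4) gives $\Delta=(1+r)\sum_{j\ge0}(-r)^j(Q-P)K^j$, with convergence in total variation. By (F3),

$$\mathrm{AUC}(s)-\tfrac12=(1+r)\sum_{j\ge0}(-r)^jc_j,\qquad c_j=\int U_s\,d\big((Q-P)K^j\big).$$

Here $c_0=\lambda$, and $|c_j|\le\mathrm{TV}(Q,P)\le2\lambda$ for all $j$. We show that $c_1\le\lambda$.

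With $\xi$ uniform on $[0,1]$, let

$$\phi_\alpha(x)=\Pr_\xi\big[P(s>s(x))+\xi P(s=s(x))\le\alpha\big].$$

This is the Neyman–Pearson test of size $\alpha$, and $\int_0^1\phi_\alpha\,d\alpha=U_s$. Its power $\beta(\alpha)=\int\phi_\alpha\,dQ$ is the largest possible at that size. The function $\psi(\alpha)=\beta(\alpha)-\alpha$ is concave and continuous, with $\psi(1)=0$ and $\int_0^1\psi=\lambda$.

The test $K\phi_\alpha$ has size $\beta(\alpha)$, because $PK=Q$. Its power is therefore at most $\beta(\beta(\alpha))$. By concavity, for almost every $\alpha$,

$$\int\phi_\alpha\,d(QK-Q)\le\psi\big(\alpha+\psi(\alpha)\big)\le\psi(\alpha)+\psi'(\alpha)\psi(\alpha).$$

Integrating over $\alpha$ gives $c_1\le\lambda-\frac12\psi(0)^2\le\lambda$. Hence

$$\mathrm{AUC}(s)-\tfrac12\ge(1+r)\Big(1-r-\frac{2r^2}{1-r}\Big)\lambda=\Big(1-\frac{r^2(3+r)}{1-r}\Big)\lambda. \qquad\square$$

### A.6 PROOF OF THEOREM 3

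**The guarantee.** Put $R=\sum_{j<m}(-\hat rK)^j$. By (F4), $s^{(m)}$ is the density, relative to $P$, of the absolutely continuous part of

$$(1-\pi)\Delta(I+rK)R=(1-\pi)(\Delta+\nu),\qquad\nu=-\Delta(-\hat rK)^m+(r-\hat r)\Delta KR.$$

Let $f=d\Delta/dP$, and let $g$ be the density of the absolutely continuous part of $\nu$. The score ranks by $f+g$. Markov kernels contract total variation, so

$$\int|g|\,dP\le c\int|f|\,dP,\qquad c=\hat r^{\,m}+\frac{|r-\hat r|}{1-\hat r}.$$

With $P$ as reference measure, (F3) gives $D_{E,C}(x,y)=f(x)-f(y)$. Whenever $s^{(m)}(y)\ge s^{(m)}(x)$, this is at most $g(y)-g(x)$. By (7) and (F2),

$$\mathcal R(s^{(m)})\le\iint(g(y)-g(x))_+\,dP\,dP\le\int|g|\,dP\le2c\,\mathrm{TV}(E,C)\le4c\,\Lambda^*.$$

**The limit at one half.** For $\pi\ge\frac12$, take two items and let $K$ exchange them with probability $1/(2\pi)$. Then $B$ exchanges them with probability $\frac12$, so $P$ is uniform for every $C$. The laws $C=(\frac34,\frac14)$ and $C=(\frac14,\frac34)$ give opposite nonzero values of $\Delta=(P-C)/\pi$. By (F3), every score has opposite advantages in the two instances. $\square$
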